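# On the Symmetry Refinement of the Löwner-John Rounding Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S\subset\mathbb{R}^n$ be a convex body, and let $\mathbf{sym}(x,S)$ denote its Minkowski symmetry about the point $x$. Belloni and Freund proved that the minimum-volume ellipsoid containing $S$ gives a $\sqrt{n/\mathbf{sym}(x^L,S)}$-rounding of $S$, where $x^L$ is the center of the ellipsoid. We give a short, self-contained proof of this theorem: we stretch $S$ in one direction and expand one square. The proof uses no optimality conditions, contact points, decomposition of the identity, or approximation by polytopes.

The same stretch gives a version of the theorem for enclosing ellipsoids of nearly minimum volume. It also shortens the proof of the recent theorem of Xiong and Freund that every convex body has a $\sqrt{n/\mathbf{sym}(S)}$-rounding, where $\mathbf{sym}(S)$ is the largest value of $\mathbf{sym}(\cdot,S)$.

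## 1. Introduction

For a convex body $S\subset\mathbb{R}^n$ and a point $x\in S$, put

$$\mathbf{sym}(x,S):=\max\{\alpha\ge 0:\ \alpha(x-S)\subset S-x\},\qquad \mathbf{sym}(S):=\max_{x\in S}\mathbf{sym}(x,S). \tag{1}$$

An ellipsoid $E$ with center $c$ gives a *$\rho$-rounding* of $S$ if

$$\tfrac1\rho\,(E-c)\subset S-c\subset E-c. \tag{2}$$

By John's theorem [10], the minimum-volume ellipsoid containing $S$ satisfies (2) with $\rho=n$, and with $\rho=\sqrt n$ when $S$ is symmetric. Its center $x^L$ is the *Löwner-John center* of $S$. Belloni and Freund [2, Theorem 9] joined the two cases by showing that one can always take $\rho=\sqrt{n/\mathbf{sym}(x^L,S)}$. Their paper has many results on the symmetry function. We regard this one as its main theorem, and it is the one reproved here.

The proof in [2], which credits ideas of Barnes, first treats polytopes, using the Karush-Kuhn-Tucker conditions and two propositions on weighted means and variances. It then passes to general bodies by a continuity theorem for the symmetry function. Brandenberg and König [5, Theorem 7.1] gave a compact proof of the counterpart for inscribed ellipsoids, and Brandenberg, González Merino and Grundbacher [4, Lemma 4.1] adapted the method of [2] to inner ellipsoids with a shifted center. Both start from John's decomposition of the identity. The decomposition also gives the shortest earlier proof of the theorem that we know, and it carries nearly all of the difficulty of that proof (Remark 2).

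In Section 2 we prove the theorem without the decomposition (Theorem 1). Suppose that the minimum-volume ellipsoid is the unit ball, and that $S$ projects onto the interval $[-b,a]$ in some direction. Stretch $S$ in that direction by the factor $1+t$, keeping the level $a-b$ fixed. Volumes are multiplied by $1+t$, while the image of $S$ fits in a ball of radius $1+abt+O(t^2)$ (Proposition 1). Minimality forces $ab\ge 1/n$, and the theorem follows at once.

The ingredients have a history. The inequality $ab\ge1/n$ goes back to John's multiplier argument [10]; indeed, Gurvits and Barnum [8] quote the symmetry-dependent factor as John's. The same inequality is the threshold for two-sided cuts in the ellipsoid method, where it comes from determining the smallest ellipsoid around a slab of a ball; see König and Pallaschke [11], Todd [14], and Güler and Gürtuna [7]. Stretching in one direction is Shor's space dilation [13]. It is also classical to obtain the factors $n$ and $\sqrt n$ separately by exhibiting a better ellipsoid [6, 9]. Our contribution is the observation that one explicit stretch, with no optimal ellipsoid to compute and no cases to distinguish, proves the full symmetry-dependent theorem.

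Section 3, which is not needed for Theorem 1, has two more applications. In Section 3.1 we treat enclosing ellipsoids whose volume is close to the minimum (Theorem 2). In Section 3.2 we reprove the existence of a $\sqrt{n/\mathbf{sym}(S)}$-rounding (Theorem 3), which was conjectured in [2] and established by Xiong and Freund [15]. We use their extremal problem, with the stretch in place of their duality argument and polytope approximation.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B$ for its closed unit ball, and $\mathsf{Vol}$ for volume in $\mathbb{R}^n$. An ellipsoid is the image of $B$ under an invertible affine map. The determinant of an affine map is that of its linear part.

## 2. Rounding at the Löwner-John Center

Our standing hypothesis is the following.

**Assumption A:** $S\subset\mathbb{R}^n$ is compact and convex, and its interior $\mathbf{int}\,S$ is nonempty.

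**Theorem 1 (Belloni and Freund [2]).** *Under Assumption A, suppose that $E$ has least volume among the ellipsoids containing $S$, and denote its center by $x^L$. Then $x^L\in\mathbf{int}\,S$ and*

$$\sqrt{\frac{\mathbf{sym}(x^L,S)}{n}}\;(E-x^L)\ \subset\ S-x^L\ \subset\ E-x^L .$$

The proof compares $E$ with the ellipsoids of the next proposition.

**Proposition 1.** *Under Assumption A, suppose that $S\subset B$. Let $u$ be a unit vector, and write $\{u^Tx:x\in S\}=[-b,a]$. Then for every $t>0$, the body $S$ lies in an ellipsoid of volume*

$$\frac{(1+2abt+t^2)^{n/2}}{1+t}\,\mathsf{Vol}(B).$$

*Proof.* The affine map

$$\varphi_t(x):=x+t\,(u^Tx-a+b)\,u \tag{3}$$

has determinant $1+t$. Put $s=u^Tx$. Since $s(s-a+b)=ab-(a-s)(b+s)$, expanding the square gives

$$\|\varphi_t(x)\|^2=\|x\|^2+2t\,\big[ab-(a-s)(b+s)\big]+t^2(s-a+b)^2. \tag{4}$$

For $x\in S$ we have $(a-s)(b+s)\ge0$ and $s-a+b\in[-a,b]\subset[-1,1]$. Hence $\|\varphi_t(x)\|\le r:=(1+2abt+t^2)^{1/2}$, and $r>0$ because $S$ has more than one point. Thus $S$ lies in the ellipsoid $\varphi_t^{-1}(rB)$, whose volume is $r^n\,\mathsf{Vol}(B)/(1+t)$. □

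*Proof of Theorem 1.* The statement is affinely invariant, so assume that $E=B$ and $x^L=0$. Take any unit vector $u$, with $a,b$ as in Proposition 1. Since $B$ has least volume,

$$(1+2abt+t^2)^n\ge(1+t)^2\qquad\text{for all }t>0.$$

The two sides agree at $t=0$, so comparing their derivatives there gives

$$ab\ge 1/n. \tag{5}$$

As $a+b>0$, both $a$ and $b$ are positive. As $b\le 1$, we get $a\ge1/n$. Now $S$ is the intersection of its supporting half-spaces $\{x:u^Tx\le a\}$, so $\frac1nB\subset S$ and $0\in\mathbf{int}\,S$.

Let $\alpha=\mathbf{sym}(0,S)$. The inclusion $-\alpha S\subset S$ gives $\alpha b\le a$, and therefore

$$a^2\ge\alpha ab\ge\alpha/n.$$

Every supporting half-space of $S$ thus contains $\sqrt{\alpha/n}\,B$, and so does $S$. □

*Remark 1.* The choice of level in (3) has a simple explanation. A stretch that fixes the level $d$ changes $\|x\|^2$ at the initial rate $2s(s-d)$. The value $d=a-b$ makes this rate the same at the two ends of $[-b,a]$. Note also that John's $n$-rounding was obtained in the course of the proof, and that uniqueness of $E$ was not used.

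*Remark 2.* For comparison, here is the earlier method in its shortest form. When $E=B$, John's decomposition supplies points $y_i\in S\cap\partial B$ and weights $p_i>0$ with

$$\sum_i p_i=1,\qquad \sum_i p_iy_i=0,\qquad \sum_i p_iy_iy_i^T=\tfrac1nI.$$

Averaging the inequalities $(a-u^Ty_i)(b+u^Ty_i)\ge0$ then gives (5). This step is the Bhatia-Davis variance bound [3], which appears as Proposition 4 in [2], and we have borrowed its quadratic in (4).

The work lies in producing the $y_i$ and $p_i$. One can use a multiplier theorem for infinitely many constraints, or finitely many constraints and a limit. Alternatively, one separates $(0,I/n)$ from the convex hull of the pairs $(y,yy^T)$, where $y$ runs over the contact points. One then perturbs the ellipsoid along the separating functional, checks containment both near to and away from the contact points, and estimates a determinant; see [1] and [12, Section 2]. That route already includes a perturbation argument harder than Proposition 1. In the proof above, the single identity (4) checks containment at all points of $S$, and the separation and averaging steps disappear.

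## 3. Further Rounding Results

### 3.1. Nearly Minimum Volume and Symmetry

Proposition 1 does not require $B$ to be optimal, so it also applies to approximate minimizers.

**Theorem 2.** *Under Assumption A, let $0\le\varepsilon<1$. Let $E\supset S$ be an ellipsoid with center $c$ such that*

$$\mathsf{Vol}(E)\le\exp\!\Big(\frac{\varepsilon^2}{2(n+1)}\Big)\,\mathsf{Vol}(E')\qquad\text{for every ellipsoid }E'\supset S.$$

*Then $c\in\mathbf{int}\,S$, and $E$ gives a $\sqrt{\dfrac{n}{(1-\varepsilon)\,\mathbf{sym}(c,S)}}$-rounding of $S$.*

*Proof.* Assume that $E=B$, and take $u,a,b$ as in Proposition 1. Suppose that $\delta:=1-nab>\varepsilon$, and put $t=\delta/(n+1)$. From $\ln(1+y)\le y$ and $\ln(1+t)\ge t-t^2/2$ we get

$$\ln\frac{(1+2abt+t^2)^{n/2}}{1+t}\ \le\ -\delta t+\frac{n+1}{2}\,t^2\ =\ -\frac{\delta^2}{2(n+1)}\ <\ -\frac{\varepsilon^2}{2(n+1)}.$$

By Proposition 1, this contradicts the hypothesis on $E$. Hence $ab\ge(1-\varepsilon)/n$. The argument following (5) now applies with $(1-\varepsilon)/n$ in place of $1/n$. □

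### 3.2. Rounding and Symmetry about an Arbitrary Point

**Theorem 3 (Xiong and Freund [15]).** *Under Assumption A, let $z\in S$ satisfy $\alpha:=\mathbf{sym}(z,S)>0$. Then some ellipsoid, not necessarily centered at $z$, gives a $\sqrt{n/\alpha}$-rounding of $S$. In particular, $S$ has a $\sqrt{n/\mathbf{sym}(S)}$-rounding.*

The extremal problem (6) below and the value of the weight $\lambda$ are those of [15].

*Proof.* Since $S$ is bounded, $\alpha\le1$. Suppose first that $\alpha<1$, and put $\lambda=(1+\alpha)/(1-\alpha)$. Consider the following problem over affine maps $A:\mathbb{R}^n\to\mathbb{R}^n$:

$$\max_A\ |\det A|\qquad\text{s.t.}\qquad \|A(x)\|^2+\lambda\|A(z)\|^2\le1\quad\text{for all }x\in S. \tag{6}$$

The feasible set is compact because $S$ has an interior point, and it contains small multiples of the identity. So there is an optimal $A$, and it is invertible. Replacing $S,z$ by $A(S),A(z)$, we may assume that the identity is optimal. In particular, $S\subset B$.

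Fix a unit vector $u$, and put $a=\max_{x\in S}u^Tx$ and $m=u^Tz$. This time define $b$ by

$$\alpha(b+m)=a-m. \tag{7}$$

For $x\in S$, the point $z+\alpha(z-x)$ lies in $S$. Hence $m+\alpha(m-u^Tx)\le a$, which by (7) says that $u^Tx\ge-b$. Define $\varphi_t$ by (3). The identity (4) holds for all real $a,b$. Applying it to $x$ and to $z$, we find a constant $C$ such that, for all $x\in S$ and $t>0$,

$$\|\varphi_t(x)\|^2+\lambda\|\varphi_t(z)\|^2\le r^2:=1+2\gamma t+Ct^2,\qquad \gamma:=(1+\lambda)ab-\lambda(a-m)(b+m).$$

Thus $\varphi_t/r$ is feasible for (6), and so $1+t\le r^n$. Comparing derivatives at $t=0$ gives $\gamma\ge1/n$. By (7) and the relation $(1+\lambda)(1+\alpha)=2\lambda$,

$$\frac\alpha n\ \le\ \alpha\gamma\ =\ (1+\lambda)a^2-2\lambda am-\lambda(a-m)^2\ =\ a^2-\lambda m^2 .$$

Since $\lambda>1$, this implies $a^2>m^2$, which together with $a\ge m$ forces $a>0$. Therefore $a\ge\sqrt{\alpha/n}$ for every $u$, and $\sqrt{\alpha/n}\,B\subset S\subset B$.

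If $\alpha=1$, maximize $|\det A|$ subject to $A(z)=0$ and $A(S)\subset B$ instead. After the same normalization, $z=0$ and $S=-S$. In Proposition 1 we then have $a=b>0$, so the map $\varphi_t/r$ from its proof is linear and hence feasible. Again $1+t\le r^n$, which gives $a^2=ab\ge1/n$ for every $u$, as required.

For the last assertion, choose $z$ to attain the maximum in (1). This maximum is positive because $S$ has an interior point. □
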